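\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\sm}{\setminus}
\newcommand{\sd}{\mathbin{\vartriangle}}
\newcommand{\hatt}{^{\scriptscriptstyle\wedge}}
\newcommand{\chee}{^{\scriptscriptstyle\vee}}

\title{\sc Ideal elements and chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
 Mat\'u\v{s} proved that a polyquantoid with an ideal element arises, up to
 scaling, from a tight selfdual matroid. The difficulty lies in the classical
 counterpart, due to Brickell--Davenport and Blakley--Kabatianski: a polymatroid
 with an ideal element is a multiple of a matroid. Both theorems are given a short
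 self-contained proof. The usual case analysis and extremal choices of sets are
 replaced by one chain of four sets and one induction.
\end{abstract}

\section{Introduction}

 Let $N$ be a finite set, with its elements and singletons written alike. The
 \emph{increments} of a real function $f$ on the subsets of $N$ are
 \[
    f(i|I)=f(I\cup i)-f(I)\,,\qquad i\in N\,,\ I\subseteq N\sm i\,.
 \]
 The function is \emph{normalized} if $f(\emptyset)=0$, and \emph{submodular}
 if no increment $f(i|I)$ increases when $I$ grows. For a normalized submodular
 $f$, the pair $(N,f)$ is a \emph{polymatroid} if $f$ is nondecreasing, and a
 \emph{polyquantoid} if $f$ is \emph{complementary}, that is, $f(I)=f(N\sm I)$
 for all $I\subseteq N$. Shannon entropies of random variables provide examples of
 the former, and von Neumann entropies of the parts of a pure quantum state of the
 latter. A \emph{matroid} is a polymatroid with integer values that do not exceed
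 one on singletons.

 The main result of Mat\'u\v{s} on quantum secret sharing \cite[Theorem~3]{Matus}
 derives from each polyquantoid with an ideal element a tight selfdual matroid.
 This note gives a simpler proof, under the same hypotheses and without appeal to
 any earlier result.

 Section~\ref{S:selfdual} obtains the passage from polyquantoids to polymatroids
 from a single identity, see Theorem~\ref{T:bijection}. Section~\ref{S:ideal}
 contains the new argument, in the proof of Theorem~\ref{T:classical} on
 polymatroids with an ideal element. The result of Mat\'u\v{s} follows as
 Theorem~\ref{T:quantum}. Earlier proofs are credited and compared with the
 present one in Section~\ref{S:discussion}.

\section{Polyquantoids and selfduality}\label{S:selfdual}

 Following \cite{Matus}, a normalized function $h$ is \emph{tight} if
 $h(i|N\sm i)=0$ for all $i\in N$, and such a function is \emph{selfdual} if
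 \begin{equation}\label{E:selfdual}
    h(I)=h(N\sm I)-h(N)+\sum_{i\in I}h(i)\,,\qquad I\subseteq N\,.
 \end{equation}
 On singletons, \eqref{E:selfdual} is tightness, so it expresses both properties
 at once. Put
 \[
    e\hatt(I)=e(I)+\sum_{i\in I}e(i)\,,\qquad
    h\chee(I)=h(I)-\tfrac12\sum_{i\in I}h(i)\,,\qquad I\subseteq N\,.
 \]
 The first operation doubles the values on singletons and the second halves them,
 whence each undoes the other.

\begin{theorem}[{\cite[Theorem~1]{Matus}}]\label{T:bijection}
    A pair $(N,e)$ is a polyquantoid if and only if $(N,e\hatt)$ is a tight
    selfdual polymatroid.
\end{theorem}

\begin{proof}
 The functions $e$ and $h=e\hatt$ differ by an additive one. Thus, if either is
 normalized and submodular then both are, and this may be assumed. By substitution,
 \[
    h(N\sm I)-h(N)+\sum_{i\in I}h(i)-h(I)=e(N\sm I)-e(N)-e(I)\,.
 \]
 The right-hand side vanishes for all $I$ exactly when $e$ is complementary, since
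 either condition forces $e(N)=0$ at $I=N$. Hence, complementarity of $e$ is
 equivalent to~\eqref{E:selfdual}. Finally, a tight submodular $h$ is nondecreasing
 because $h(i|I)\geq h(i|N\sm i)=0$.
\end{proof}

\section{Ideal elements}\label{S:ideal}

 Let $(N,h)$ be a polymatroid, $s\in N$ an element that stands for the secret,
 and $P=N\sm s$. All increments satisfy $0\leq h(i|I)\leq h(i)$. A set
 $I\subseteq P$ is \emph{authorized} if $h(s|I)=0$ and \emph{forbidden} if
 $h(s|I)=h(s)$. By submodularity, the first property passes to supersets within
 $P$ and the second to subsets.

 The element $s$ is \emph{perfect} if every subset of $P$ is authorized or
 forbidden. An element $i\in P$ is \emph{essential} if $J\cup i$ is authorized
 for some forbidden $J\subseteq P\sm i$. A perfect $s$ is \emph{ideal} if all
 $i\in P$ are essential and have $h(i)=h(s)$.

 The lemma below says when an element can be exchanged for the secret.

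\begin{lemma}\label{L:exchange}
    In a polymatroid $(N,h)$, let $k\in P$ have $h(k)=h(s)$, let
    $K\subseteq P\sm k$ be forbidden and let $K\cup k$ be authorized. Then
    $h(k|L)=h(s|L)$ whenever $L\subseteq P\sm k$ is a subset or a superset of $K$.
\end{lemma}

\begin{proof}
 The assumptions give
 \[
    h(K\cup s)=h(K)+h(k)\geq h(K\cup k)=h(K\cup k\cup s)\geq h(K\cup s)\,,
 \]
 so equality holds throughout. Thus, $h(k|K)$ and $h(s|K)$ take the largest
 possible value $h(s)$, and keep it when $K$ shrinks to $L$. Also, $h(k|K\cup s)$
 and $h(s|K\cup k)$ are zero, and stay zero when $K$ grows to $L$. Then
 $h(L\cup k)=h(L\cup k\cup s)=h(L\cup s)$.
\end{proof}

\begin{theorem}[{\cite{BD,BK}, \cite[Theorem~2]{Matus}}]\label{T:classical}
    Every polymatroid $(N,h)$ with an ideal element has the form $h=t\,r$, where
    $t>0$ and $(N,r)$ is a matroid.
\end{theorem}

\begin{proof}
 Let $s$ be ideal. If $h(s)=0$ then all increments vanish, and $r=0$, $t=1$ will
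 do. Otherwise, divide $h$ by $t=h(s)$. Now the singletons have rank one, and $h$
 must be shown to be integer. Any set can be built up element by element with $s$,
 if present, coming last, and the increments of $s$ are zero or one. It is
 therefore enough to prove that $h(i|I)$ is an integer for $i\in P$ and
 $I\subseteq P\sm i$.

 Fix $i$ and any forbidden $J\subseteq P\sm i$ with $J\cup i$ authorized. The
 proof is by induction on the size of the symmetric difference $I\sd J$. The chain
 \begin{equation}\label{E:chain}
    I\cap J\;\subseteq\; I\;\subseteq\; I\cup i\;\subseteq\; I\cup J\cup i
 \end{equation}
 begins with a forbidden set and ends with an authorized one. Climb it by adding
 one element at a time. As $s$ is perfect, some step leads from a forbidden set
 $K$ to an authorized set $K\cup k$, where $k=i$ or $k\in I\sd J$. Lying on the
 chain, each of $I$ and $I\cup i$ is contained in $K$ or contains $K\cup k$.
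 By Lemma~\ref{L:exchange}, the numbers
 \begin{equation}\label{E:two}
    h(k|I\sm k)\qquad\text{and}\qquad h(k|(I\cup i)\sm k)
 \end{equation}
 equal increments of $s$, so they are integers.

 If $k=i$, as must happen when $I=J$, the first number is $h(i|I)$ and the claim
 follows. If $k\in I\sd J$ then expanding the increments shows that
 \[
    h(i|I\cup k)-h(i|I\sm k)=h(k|(I\cup i)\sm k)-h(k|I\sm k)\,,
 \]
 which is an integer. One of the sets $I\cup k$ and $I\sm k$ is $I$. The other is
 nearer to $J$, so the induction hypothesis applies to it. Hence, $h(i|I)$ is an
 integer.
\end{proof}

\begin{remark}\label{R:unique}
 The choices of $J$ and $k$ above refer only to the family of authorized sets. When
 $h(s)=1$, this family also fixes the numbers~\eqref{E:two}. The same induction thus
 shows that a polymatroid with an ideal element $s$ of rank one is determined by the
 sets authorized for $s$.
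\end{remark}

 In a polyquantoid $(N,e)$, a set $I\subseteq P$ is \emph{authorized} if
 $e(s|I)=-e(s)$ and \emph{forbidden} if $e(s|I)=e(s)$. Perfect, essential and ideal
 elements are then defined as above, with $e$ in place of $h$.

\begin{theorem}[{\cite[Theorem~3]{Matus}}]\label{T:quantum}
    Every polyquantoid $(N,e)$ with an ideal element has the form $e=t\,r\chee$,
    where $t>0$ and $(N,r)$ is a tight selfdual matroid.
\end{theorem}

\begin{proof}
 Let $s$ be ideal in $(N,e)$ and $h=e\hatt$. By Theorem~\ref{T:bijection}, $(N,h)$ is
 a polymatroid satisfying~\eqref{E:selfdual}. Since $h(i)=2e(i)$ and
 $h(s|I)=e(s|I)+e(s)$, the two functions have the same authorized and forbidden sets,
 and $s$ is ideal in $(N,h)$. Write $h=t\,r$ by Theorem~\ref{T:classical}. Then $r$
 satisfies~\eqref{E:selfdual} as well, and $e=h\chee=t\,r\chee$.
\end{proof}

\section{Discussion}\label{S:discussion}

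 Matroids were found behind ideal secret sharing by Brickell and Davenport \cite{BD},
 and the axiomatic version is due to Blakley and Kabatianski \cite{BK}, see also
 \cite[Theorem~4.1.2]{Padro}. Sarvepalli and Raussendorf \cite{SR} built quantum schemes
 from representable identically selfdual matroids. The operations of
 Section~\ref{S:selfdual} and the reduction of Theorem~\ref{T:quantum} to
 Theorem~\ref{T:classical} belong to Mat\'u\v{s} \cite{Matus}; only the verification is
 shortened here. The same operations were found independently in \cite{JMW}, where
 polyquantoids are called connectivity functions. The results of \cite{Matus} on
 expansions are a separate matter and are not treated.

 The closest earlier proofs of Theorem~\ref{T:classical} are that of \cite{Matus}, which
 follows \cite{BK}, and the later one of Csirmaz \cite[Lemmas~15--17 and
 Theorem~18]{Csirmaz}. Both search each nonempty set for some element whose removal lowers
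 the rank by zero or $h(s)$, and both treat authorized and forbidden sets separately.
 A forbidden set is enlarged to an authorized one by an auxiliary set that adds as few
 elements as possible. An inner induction shows that the added elements contribute their
 full ranks, and the argument for authorized sets is then used again. Each of the two
 proofs also makes a second extremal choice of a set.

 In the present proof the element $i$ is prescribed, and the set $I$ moves towards an
 arbitrary witness $J$ that $i$ is essential. Whether $I$ is authorized is never asked,
 because Lemma~\ref{L:exchange} applies wherever the chain~\eqref{E:chain} crosses from
 forbidden to authorized sets. The extremal choices and the inner induction are thereby
 not needed. The uniqueness that is included in \cite[Theorem~18]{Csirmaz}, and goes back
 for matroids to Lehman \cite{Lehman}, is retained in Remark~\ref{R:unique}.

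 The calculation in Lemma~\ref{L:exchange} is the standard one showing that an essential
 share is at least as large as the secret, and the lemma puts into one formula what is
 needed from \cite[Lemmas~15--17]{Csirmaz}. Adding players one by one until a coalition
 wins is a familiar device from voting games \cite{SS}. What appears to be new is the
 choice of the chain~\eqref{E:chain}, together with the induction on $|I\sd J|$.

\end{document}
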